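# Continuous Selections for Metric Projections and Convergence of the Pólya Algorithm

Claude

*Autonomous unpublished manuscript*

The Pólya algorithm seeks a best uniform approximation of a continuous function as the limit of its best $L_p$-approximations for $p\to\infty$. Let $K$ be a polyhedral subset of a finite-dimensional subspace of $C(T,X)$, where $T$ is compact and $X$ is finite-dimensional and strictly convex, for instance $\mathbb R$ or $\mathbb C$. For a measure with full support and without atoms, we prove that the algorithm converges for every function if and only if the metric projection onto $K$ has a continuous selection. If there is no such selection, then every method that approaches the set of best approximations, and whose steps are $L_1$-continuous on bounded sets, diverges for some function. The equivalence can fail for measures with atoms.

For every measure with full support, the graphs of the $L_p$-projections onto $K$ converge to the graph of one and the same multifunction, which extends the strict best approximation from finite sets to $T$. Its values are compact and connected, and it is single-valued exactly when a continuous selection exists. We apply the results to splines and to polynomials in several variables.

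## 1. Introduction

Let $f$ be a continuous function on a compact space $T$. In 1913 Pólya [14] obtained the best uniform polynomial approximation of $f$ on an interval as the limit of its best $L_p$-approximations. His argument applies whenever the best uniform approximation is unique. Without uniqueness one wants to know whether the limit exists, and which best approximation it picks.

For finite $T$ this is well understood. Descloux [3] showed for subspaces that the limit is the strict best approximation of Rice [15]. Huotari and Li [7] extended this to convex sets with Hausdorff continuous metric projection. Finzel and Li [5] proved that for a polyhedral set the limit is a piecewise affine selection of the metric projection. On an interval, however, the algorithm may diverge [3].

On infinite spaces continuous selections may fail to exist as well. Their study begins with Lazar, Morris and Wulbert [8]. Nürnberger and Sommer [13] settled the case of splines. For real subspaces, Fischer [6] and Li [10] characterized their existence by a weak form of lower semicontinuity. For vector-valued functions see [9, 2]. The two subjects were linked by Sommer [16] for splines and by Li [11] for real subspaces in general: if a continuous selection exists, then the Pólya algorithm converges. This is the closest earlier result.

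Our main purpose is to prove the converse for measures without atoms, which to our knowledge is new. It is not a formal matter. A pointwise limit of continuous operators need not be continuous, and the converse is false for some measures with atoms. We also identify the limit in the sense of graphs when no continuous selection exists. The proofs cover polyhedral constraints and vector-valued functions, and they do not use the theorems of Fischer and Li.

The following assumptions hold throughout. $T$ is a compact Hausdorff space, and $\mu$ is a finite regular Borel measure on $T$ which is positive on nonempty open sets. $X$ is a finite-dimensional real space with a strictly convex norm $|\cdot|$, and $C(T,X)$ carries the maximum norm $\|\cdot\|$. $G$ is a subspace of $C(T,X)$ of finite real dimension $n$. Finally, $K$ is a nonempty *polyhedral* subset of $G$, that is, an intersection of finitely many closed halfspaces of $G$. The case $K=G$ is included.

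The *metric projection* onto $K$ is the multifunction
$$\Pi_{K,\infty}(f)=\{g\in K:\|f-g\|=\operatorname{dist}(f,K)\},$$
and a *selection* is a mapping $s$ with $s(f)\in\Pi_{K,\infty}(f)$ for all $f\in C(T,X)$. For $1<p<\infty$, let $\Pi_{K,p}(f)$ be the unique minimizer of $\int|f-g|^p\,d\mu$ over $g\in K$. It depends continuously on $f$ in the $L_p$-norm $\|\cdot\|_p$.

An *integral method* is a sequence of mappings $A_k:C(T,X)\to G$ such that each $A_k$ is continuous in the $L_1(\mu)$-norm on bounded subsets of $C(T,X)$, and
$$\operatorname{dist}(A_k(f),\Pi_{K,\infty}(f))\to0\quad\text{for every } f.\tag{1.1}$$
Examples are $A_k=\Pi_{K,p_k}$ with $p_k\to\infty$, and the minimizers over $K$ of $\|f-g\|_{p_k}+\epsilon_k\|g\|_2^2$ with $\epsilon_k\downarrow0$. The latter imitate the least norm selection studied in [5].

Section 2 introduces balanced sets and proves two lemmas about them. In Section 3 we define the set of strict best approximations on $T$ and show that it is the graph limit of $\Pi_{K,p}$. Section 4 contains the central result, Theorem 4.2. If $\mu$ has no atoms, it shows that three properties are equivalent: a continuous selection exists, the Pólya algorithm converges for all $f$, and some integral method converges for all $f$. The same section gives the counterexample with atoms. Section 5 contains applications.

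We write $\operatorname{supp}u$ for the closure of $\{t:u(t)\neq0\}$. A zero of $u$ in $\operatorname{supp}u$ is a *boundary zero*. For a closed set $E\subset T$, a function $r\in C(T,X)$ and $\rho>0$, put
$$W(E)=\{u\in G:\operatorname{supp}u\cap E=\emptyset\},\qquad E_\rho(r)=\{t\in T:|r(t)|\ge\rho\}.$$
Thus $W(E)$ is the subspace of those elements of $G$ which vanish near $E$.

## 2. Balanced Sets

In this section we study a form of Kolmogorov's criterion which takes neighborhoods of the extremal points into account. Sign conditions on such neighborhoods go back to [8] and are central in [10].

For $e\in X\setminus\{0\}$, let $J(e)$ be the set of functionals $\varphi\in X^*$ of norm one with $\varphi(e)=|e|$. Put
$$d(e,x)=\min_{\varphi\in J(e)}\varphi(x)=\lim_{\theta\downarrow0}\frac{|e|-|e-\theta x|}{\theta}.$$
The function $d(e,\cdot)$ is continuous, superadditive and positively homogeneous. It depends only on the direction of $e$, and $|d(e,x)|\le|x|$. Since $J$ is upper semicontinuous, for each $\epsilon>0$ all $e'$ sufficiently close to $e$ satisfy
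$$d(e',x)\ge d(e,x)-\epsilon|x|\quad\text{for all }x\in X.\tag{2.1}$$
Strict convexity and the inequality $d(e,x/2)\ge|e|-|e-x/2|$ give
$$d(e,x)>0\quad\text{if }x\ne0\text{ and }|e-x|\le|e|.\tag{2.2}$$

**Definition 2.1.** A function $u\in G$ *descends at $t$ for $e\ne0$* if there is an $\epsilon>0$ such that
$$d(e,u(z))\ge\epsilon|u(z)|\quad\text{for all }z\text{ in a neighborhood of }t.$$
Let $E$ be closed, and let $r\in C(T,X)$ have no zero on $E$. The pair $(E,r)$ is *balanced at $g\in K$* if every $u\in K-g$ which descends at each $t\in E$ for $r(t)$ belongs to $W(E)$.

For $X=\mathbb R$, descent means that $eu\ge0$ near $t$. Balance depends only on the directions of the vectors $r(t)$, $t\in E$. Clearly $u$ descends at $t$ if $d(e,u(t))>0$ or if $t\notin\operatorname{supp}u$. Hence, by (2.2),
$$|e-u(t)|\le|e|\ \Longrightarrow\ u\text{ descends at }t\text{ for }e,\text{ or }t\text{ is a boundary zero of }u.\tag{2.3}$$

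The cones of descending functions need not be closed. Nevertheless, balance is always caused by finitely many points.

**Lemma 2.2.** *Let $(E,r)$ be balanced at $g$, and let $t_0\in E$. Then there is a finite set $F$ with $t_0\in F\subset E$ such that $W(F)=W(E)$ and $(F,r)$ is balanced at $g$.*

**Proof.** Since $W(E)=\bigcap_{t\in E}W(\{t\})$ and $\dim G<\infty$, there is a finite set $F_0$ with $t_0\in F_0\subset E$ and $W(F_0)=W(E)$. For $t\in E$, let $C_t$ consist of all $u\in(K-g)\setminus W(F_0)$ which descend at each $s\in F_0\cup\{t\}$ for $r(s)$. By assumption, $\bigcap_{t\in E}C_t=\emptyset$.

Each $C_t$ is convex. Indeed, let $u,u'\in C_t$ and $0<\theta<1$. Near any $s\in F_0\cup\{t\}$, superadditivity gives
$$d\big(r(s),\theta u(z)+(1-\theta)u'(z)\big)\ge\epsilon\big(\theta|u(z)|+(1-\theta)|u'(z)|\big)$$
for some $\epsilon>0$. So the combination descends at $s$, and its support contains $s$ if that of $u$ does. Moreover, for fixed $u$, the set $\{t\in E:u\in C_t\}$ is open in $E$ by (2.1).

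Suppose that any $n+1$ of the sets $C_t$ have a common point. A common point for one tuple in $E^{n+1}$ serves for all nearby tuples. By compactness, all these common points can be taken from one finite set $Y$. Helly's theorem, applied to the finitely many sets $\operatorname{conv}(Y\cap C_t)\subset C_t$, now gives a point in every $C_t$, a contradiction.

Thus $C_{t_1}\cap\dots\cap C_{t_{n+1}}=\emptyset$ for suitable $t_i\in E$. Take $F=F_0\cup\{t_1,\dots,t_{n+1}\}$. □

Next we show that, after a small perturbation of the error, the approximant is determined near a balanced set.

**Lemma 2.3.** *Let $E$ be a nonempty closed set on which $|r|=\rho>0$, and let $(E,r)$ be balanced at $g$. Let $\eta>0$ and $V=\{t:\rho-\eta<|r(t)|<\rho+\eta\}$. Then there is an $\tilde r\in C(T,X)$ such that*

(i) *$\|\tilde r-r\|\le3\eta$, $\tilde r=r$ outside $V$, and $|\tilde r|\le\rho+\eta$ on $V$;*

(ii) *every $u\in K-g$ with $|\tilde r-u|\le\rho+\eta$ on $V$ belongs to $W(E)$.*

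*In particular, if $\|r\|=\rho$, then $\Pi_{K,\infty}(g+\tilde r)\subset g+W(E)$.*

**Proof.** By Lemma 2.2 we may assume that $E$ is finite. Choose pairwise disjoint open neighborhoods $O_t$ of the points $t\in E$ on which $|r-r(t)|<\eta$ and all elements of $W(E)$ vanish. Their union $O$ lies in $V$.

Since $X$ is uniformly convex, there is an $\epsilon\in(0,1)$ such that unit vectors $y,e$ with $|y+e|\ge2-2\epsilon$ satisfy $\rho|y-e|\le\eta$. Put $e_t=r(t)/\rho$ and $\Phi_t=J(e_t)+\epsilon B^*$, where $B^*$ is the closed unit ball of $X^*$. The sets $\Phi_t$ are convex and do not contain $0$.

Let $C$ be the polyhedral cone generated by $K-g$. Consider the functionals
$$\ell(u)=\varphi(u(z)),\qquad t\in E,\ z\in O_t,\ \varphi\in\Phi_t.$$
They vanish on $W(E)$. If all of them are nonnegative at some $u\in C$, then $d(e_t,u(z))\ge\epsilon|u(z)|$ on each $O_t$, and balance gives $u\in W(E)$.

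The image of $C$ in $G/W(E)$ is polyhedral, so its intersection with the unit sphere is compact. Therefore finitely many of these functionals already satisfy
$$u\in C,\quad\ell_1(u)\ge0,\dots,\ell_N(u)\ge0\quad\Longrightarrow\quad u\in W(E).$$
Let $Z\subset O$ be the set of points occurring in them. After adding finitely many functionals, we may assume that an element of $G$ which vanishes on $Z$ vanishes on $O$.

The sum $\sum\ell_i$ is zero on $\{u\in C:\ell_i(u)\ge0\text{ for all }i\}$. By Farkas' lemma there are $\alpha_i\ge0$ with $\sum(1+\alpha_i)\ell_i\le0$ on $C$. Collecting the terms which belong to the same point, we obtain
$$\sum_{z\in Z}c_z\varphi_z(u(z))\le0\quad\text{for }u\in C,\tag{2.4}$$
where $c_z>0$, and $\varphi_z\in\Phi_t$ for $z\in O_t$.

Let $y_z$ be the unit vector at which $\varphi_z$ attains its norm. If $\varphi\in J(e_t)$ is within $\epsilon$ of $\varphi_z$, then
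$$\varphi(y_z)\ge\varphi_z(y_z)-\epsilon\ge\varphi_z(e_t)-\epsilon\ge1-2\epsilon.$$
Hence $|y_z+e_t|\ge2-2\epsilon$, and so $\rho|y_z-e_t|\le\eta$.

Choose continuous functions $\chi_z:T\to[0,1]$ with $\chi_z(z)=1$ and with pairwise disjoint supports contained in the respective sets $O_t$. Then
$$\tilde r=r+\sum_{z\in Z}\chi_z\big((\rho+\eta)y_z-r\big)$$
satisfies (i). Let $u$ be as in (ii). If $z\in Z$ and $u(z)\ne0$, then $d(y_z,u(z))>0$ by (2.2), and hence $\varphi_z(u(z))>0$. So (2.4) forces $u=0$ on $Z$, and $u\in W(E)$.

Finally, if $\|r\|=\rho$, every best approximation $g+u$ of $g+\tilde r$ satisfies $\|\tilde r-u\|\le\|\tilde r\|\le\rho+\eta$, and (ii) applies. □

## 3. Strict Best Approximations

In this section we determine the limit of the graphs of $\Pi_{K,p}$. The measure may have atoms, and no selection is assumed to exist.

**Definition 3.1.** An element $g\in K$ is a *strict best approximation* of $f$ if $(E_\rho(f-g),f-g)$ is balanced at $g$ for every $\rho>0$. The set of these elements is denoted by $\mathbf{Sba}_K(f)$.

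The definition does not involve $\mu$. We shall see in Section 5.4 that it gives Rice's notion for real functions on a finite set.

**Theorem 3.2.** *Let $f\in C(T,X)$.*

(i) *If $f_k\to f$ and $p_k\to\infty$, then the sequence $\Pi_{K,p_k}(f_k)$ is bounded, and its cluster points lie in $\mathbf{Sba}_K(f)$.*

(ii) *For every $g\in\mathbf{Sba}_K(f)$ there are functions $f_p$ such that $f_p\to f$ and $\Pi_{K,p}(f_p)\to g$ as $p\to\infty$.*

(iii) *$\mathbf{Sba}_K(f)$ is a nonempty, compact and connected subset of $\Pi_{K,\infty}(f)$. The multifunction $\mathbf{Sba}_K$ is upper semicontinuous, and it is single-valued on a dense $G_\delta$-subset of $C(T,X)$.*

We need two lemmas. The first extends a familiar property of strict approximations on finite sets (cf. [12, 7]).

**Lemma 3.3.** *Let $g\in\mathbf{Sba}_K(f)$, $g'\in K\setminus\{g\}$ and $S=\operatorname{supp}(g'-g)$. Then*
$$\max_S|f-g|\le\max_S|f-g'|.$$
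*In particular, $g\in\Pi_{K,\infty}(f)$.*

**Proof.** Let $\rho$ be the left-hand side, and suppose that it exceeds the right-hand side. Then $u=g'-g$ descends at every $t\in E_\rho(f-g)$ for $(f-g)(t)$. For $t\in S$ this follows from (2.2), and for $t\notin S$ it is trivial. Balance gives $S\cap E_\rho(f-g)=\emptyset$, contrary to the definition of $\rho$. The last assertion follows because the two errors agree outside $S$. □

For a fixed error $r=f-g$, define the *level* of $u\in G$ by
$$\lambda(u)=\max_{\operatorname{supp}u}|r|,\qquad\lambda(0)=0.\tag{3.1}$$
The sets $\{u:\lambda(u)\le\rho\}$, $\rho\ge0$, form a chain of subspaces of $G$. Hence $\lambda$ takes only finitely many values.

**Lemma 3.4.** *If $g\in\mathbf{Sba}_K(f)$, then there are functions $\tilde f$ arbitrarily close to $f$ with $\mathbf{Sba}_K(\tilde f)\subset\{g\}$.*

**Proof.** Let $r=f-g$. Let $\rho_1>\dots>\rho_m$ be the positive values of $\lambda$, and put $\rho_{m+1}=0$. For $1\le j\le m$ define
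$$K_j=\{g+u\in K:\lambda(u)\le\rho_j\},\qquad L_j=\{t:|r(t)|=\rho_j\}.$$
The set $K_j$ is polyhedral, and every element of $K_j-g$ vanishes on the open set $\{|r|>\rho_j\}$. Since $(E_{\rho_j}(r),r)$ is balanced at $g$, the pair $(L_j,r)$ is balanced at $g$ with respect to $K_j$.

Take $\eta>0$ with $2\eta<\rho_j-\rho_{j+1}$ for all $j$. Apply Lemma 2.3 to each $K_j$ and $L_j$. This gives functions $\tilde r_j$, and the corresponding sets $V_j$ are pairwise disjoint. Put
$$\tilde r=r+\sum_j(\tilde r_j-r),\qquad\tilde f=g+\tilde r.$$
Then $\|\tilde f-f\|\le3\eta$. Moreover, $\tilde r=0$ wherever $r=0$, and
$$|\tilde r|\le\rho_j+\eta\quad\text{on }V_j\cup\{|r|\le\rho_j\}.\tag{3.2}$$

Suppose that $g+v\in\mathbf{Sba}_K(\tilde f)$ with $v\ne0$. Lemma 3.3 gives
$$\max_{\operatorname{supp}v}|\tilde r-v|\le\max_{\operatorname{supp}v}|\tilde r|.\tag{3.3}$$
If $\lambda(v)=0$, then $\tilde r=0$ on $\operatorname{supp}v$, and (3.3) gives $v=0$. So $\lambda(v)=\rho_j$ for some $j\le m$, and $v\in K_j-g$. By (3.2) and (3.3) we have $|\tilde r-v|\le\rho_j+\eta$ on $\operatorname{supp}v$, and hence on all of $V_j$. Lemma 2.3 (ii) yields $\operatorname{supp}v\cap L_j=\emptyset$. This contradicts $\lambda(v)=\rho_j$. □

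**Proof of Theorem 3.2.** (i) We may assume $\mu(T)=1$. Put $g_k=\Pi_{K,p_k}(f_k)$ and $r_k=f_k-g_k$. For a fixed $g_0\in K$ we have
$$\|r_k\|_1\le\|r_k\|_{p_k}\le\|f_k-g_0\|.$$
Since $\|\cdot\|_1$ is a norm on $G$, the sequence $(g_k)$ is bounded. Passing to a subsequence, let $g_k\to g$ and $r=f-g$.

Suppose that $g\notin\mathbf{Sba}_K(f)$. Then there are $\rho>0$ and $u\in K-g$ such that $u$ descends at each $t\in E_\rho(r)$ for $r(t)$, and $\operatorname{supp}u$ meets $E_\rho(r)$.

For large $k$, every inequality defining $K$ which is active at $g_k$ is active at $g$. Hence $g_k+\theta u\in K$ for small $\theta>0$. Differentiating at $\theta=0$ and using the optimality of $g_k$, we get
$$\int_T|r_k|^{p_k-1}d(r_k,u)\,d\mu\le0,\tag{3.4}$$
where the integrand is zero at the zeros of $r_k$.

By (2.1) and the compactness of $E_\rho(r)$, there are an open set $O\supset E_\rho(r)$ and an $\epsilon>0$ such that, for large $k$,
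$$r_k\ne0\quad\text{and}\quad d(r_k,u)\ge\epsilon|u|\quad\text{on }O.$$
Choose $0<b<c<\rho$ with $|r|<b$ on $T\setminus O$. Since $\operatorname{supp}u$ meets $E_\rho(r)$, there are a nonempty open set $V\subset O$ and a $\gamma>0$ with $|u|\ge\gamma$ and $|r|\ge c+\gamma$ on $V$. For large $k$, the integral in (3.4) is therefore at least
$$\epsilon\gamma\,\mu(V)\,c^{p_k-1}-\|u\|\,b^{p_k-1}.$$
This is eventually positive, a contradiction.

(ii) By (i), all values of $\mathbf{Sba}_K$ are nonempty. Lemma 3.4 thus gives $\tilde f_j\to f$ with $\mathbf{Sba}_K(\tilde f_j)=\{g\}$. By (i) again, there are $q_j\uparrow\infty$ such that $\|\Pi_{K,p}(\tilde f_j)-g\|<1/j$ for $p\ge q_j$. Put $f_p=\tilde f_j$ for $q_j\le p<q_{j+1}$.

(iii) The inclusion in $\Pi_{K,\infty}(f)$ is part of Lemma 3.3. Let $f_k\to f$ and $g_k\in\mathbf{Sba}_K(f_k)$. By (ii) there are $p_k>k$ and $f_k'$ with
$$\|f_k'-f_k\|<1/k,\qquad\|\Pi_{K,p_k}(f_k')-g_k\|<1/k.$$
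By (i), $(g_k)$ is bounded and its cluster points lie in $\mathbf{Sba}_K(f)$. This proves compactness of the values and upper semicontinuity. The sets $\{f:\operatorname{diam}\mathbf{Sba}_K(f)<1/j\}$ are therefore open. They are dense by Lemma 3.4, so their intersection is a dense $G_\delta$-set.

Finally, suppose that two disjoint open subsets $U_1,U_2$ of $G$ cover $\mathbf{Sba}_K(f)$ and that both meet it. By (i) there is a ball $B$ about $f$ with $\Pi_{K,p}(B)\subset U_1\cup U_2$ for all large $p$. By (ii), $\Pi_{K,p}(B)$ meets both sets for large $p$. This is impossible, because $\Pi_{K,p}(B)$ is connected. □

## 4. Continuous Selections and the Pólya Algorithm

### 4.1. A Characterization of Convergence

One configuration is responsible both for the absence of continuous selections and for divergence.

**Definition 4.1.** A *conflict* for $K$ consists of $h\in C(T,X)$, elements $g,g'\in K$, and finite sets $F,F'\subset T$ such that, for some $\rho>0$,

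(a) $\|h-g\|=\|h-g'\|=\rho$ and $\|g'-g\|<\rho$;

(b) $|h-g|=\rho$ on $F$, and $(F,h-g)$ is balanced at $g$;

(c) $|h-g'|=\rho$ on $F'$, and $(F',h-g')$ is balanced at $g'$;

(d) $F\cap F'$ meets $\operatorname{supp}(g'-g)$.

**Theorem 4.2.** *Let $X$ be finite-dimensional and strictly convex, let $K$ be a nonempty polyhedral subset of a finite-dimensional subspace of $C(T,X)$, and let $\mu$ have full support. The following statements are equivalent.*

(i) *$\Pi_{K,\infty}$ has a continuous selection.*

(ii) *For every $f$, the number $\inf\{\|g_1-g_2\|:g_i\in\Pi_{K,\infty}(f_i)\}$ tends to $0$ as $f_1,f_2\to f$.*

(iii) *There is no conflict for $K$.*

(iv) *For every $f$, the set $\mathbf{Sba}_K(f)$ consists of a single element $\mathbf{sba}_K(f)$.*

(v) *$\Pi_{K,p}$ converges uniformly on compact subsets of $C(T,X)$ as $p\to\infty$.*

*If they hold, the limit in* (v) *is $\mathbf{sba}_K$, and it is a continuous selection. If $\mu$ has no atoms, they are also equivalent to each of the following.*

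(vi) *$\lim_{p\to\infty}\Pi_{K,p}(f)$ exists for every $f\in C(T,X)$.*

(vii) *There is an integral method $(A_k)$ such that $\lim_kA_k(f)$ exists for every $f\in C(T,X)$.*

Statement (ii) is the 2-lower semicontinuity of Deutsch and Kenderov [4]. We prepare the proof in two steps, first constructing conflicts and then drawing their consequences.

**Lemma 4.3.** *If $\mathbf{Sba}_K(f)$ has more than one element for some $f$, then there is a conflict for $K$.*

**Proof.** Fix $g\in\mathbf{Sba}_K(f)$. For any other $g'\in\mathbf{Sba}_K(f)$, put $S=\operatorname{supp}(g'-g)$. Two applications of Lemma 3.3 give
$$\rho:=\max_S|f-g|=\max_S|f-g'|,$$
and $\rho>0$ because $g'\ne g$. Thus $\rho$ is one of the finitely many positive values of the function (3.1). Since $\mathbf{Sba}_K(f)$ is connected, $g$ is not isolated in it. So we can choose $g'$ with $\|g'-g\|<\rho$.

Lemma 3.3, applied to $g$ and $(g+g')/2$, gives a point $t_0\in S$ at which $|f-(g+g')/2|\ge\rho$. At this point $|f-g|=|f-g'|=\rho$.

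Let $\tau$ be the radial retraction of $X$ onto the closed ball of radius $\rho$ about $0$. Then
$$h:=g+\tau\circ(f-g)=g'+\tau\circ(f-g'),$$
because both expressions equal $f$ on $S$, and $g=g'$ outside $S$. This gives (a).

On $E_\rho(f-g)$, the vector $h-g$ has norm $\rho$ and the same direction as $f-g$. Hence $(E_\rho(f-g),h-g)$ is balanced at $g$. Lemma 2.2 provides a finite set $F\ni t_0$ satisfying (b). In the same way we obtain $F'\ni t_0$ satisfying (c), and (d) holds at $t_0$. □

**Lemma 4.4.** *If there is a conflict for $K$, then statement* (ii) *of Theorem 4.2 fails. If in addition $\mu$ has no atoms, then every integral method diverges at some $f\in C(T,X)$.*

**Proof.** Choose $t_0\in F\cap F'\cap\operatorname{supp}(g'-g)$, and put
$$M=g+W(\{t_0\}),\qquad M'=g'+W(\{t_0\}).$$
These are distinct parallel affine subspaces of $G$, so their distance is positive. Define
$$\mathcal B=\{f:\|f-g\|\le\rho,\ \|f-g'\|\le\rho\},\qquad\mathcal H=\{f\in\mathcal B:f=h\text{ on }F\cup F'\}.$$
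The set $\mathcal H$ is closed and contains $h$.

We claim that *every $f\in\mathcal H$ is a limit of functions $\tilde f\in\mathcal B$ with $\Pi_{K,\infty}(\tilde f)\subset M$.* For $0<\theta<1$, let $f_\theta=(1-\theta)f+\theta g$. Then
$$\|f_\theta-g\|=(1-\theta)\rho<\rho,\qquad\|f_\theta-g'\|\le(1-\theta)\rho+\theta\|g-g'\|<\rho.$$
So $f_\theta$ is an interior point of $\mathcal B$. The error $f_\theta-g$ attains its norm at every point of $F$, and $(F,f_\theta-g)$ is balanced at $g$. Lemma 2.3 gives functions $\tilde f$ arbitrarily close to $f_\theta$ with
$$\Pi_{K,\infty}(\tilde f)\subset g+W(F)\subset M.$$
Letting $\theta\to0$ proves the claim. By symmetry it also holds for $M'$. In particular, (ii) fails at $h$.

Now let $\mu$ have no atoms, and let $(A_k)$ be an integral method. The sets
$$\mathcal U_N=\{f\in\mathcal H:\operatorname{dist}(A_k(f),M)<1/N\text{ for some }k\ge N\}$$
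are open in $\mathcal H$. We show that they are dense. Let $f\in\mathcal H$ and $\delta>0$, and take $\tilde f$ as in the claim with $\|\tilde f-f\|<\delta$. By (1.1) there is a $k\ge N$ with $\operatorname{dist}(A_k(\tilde f),M)<1/N$.

We now restore the values on $F\cup F'$ by a change which has little effect on $A_k$. Since $\mu(F\cup F')=0$ and $\mu$ is regular, there are continuous $\chi_j:T\to[0,1]$ with $\chi_j=1$ on $F\cup F'$ and $\int\chi_j\,d\mu\to0$. Put
$$f_j=\chi_jf+(1-\chi_j)\tilde f.$$
By pointwise convexity, $f_j\in\mathcal H$ and $\|f_j-f\|<\delta$. The sequence $(f_j)$ is bounded and converges to $\tilde f$ in $L_1(\mu)$. Hence $A_k(f_j)\to A_k(\tilde f)$, and $f_j\in\mathcal U_N$ for large $j$.

The analogous sets $\mathcal U_N'$, defined with $M'$, are open and dense as well. By Baire's theorem, some $f\in\mathcal H$ belongs to all $\mathcal U_N$ and $\mathcal U_N'$. For this function,
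$$\liminf_k\operatorname{dist}(A_k(f),M)=\liminf_k\operatorname{dist}(A_k(f),M')=0.$$
So $A_k(f)$ does not converge. □

**Proof of Theorem 4.2.** Clearly (i) implies (ii). Lemma 4.4 shows that (ii) implies (iii), and Lemma 4.3 that (iii) implies (iv).

Assume (iv). By Theorem 3.2 (iii), $\mathbf{sba}_K$ is a continuous selection. If $\Pi_{K,p}$ did not converge to it uniformly on some compact set, there would be $f_k\to f$ and $p_k\to\infty$ with $\|\Pi_{K,p_k}(f_k)-\mathbf{sba}_K(f_k)\|$ bounded away from zero. But both terms tend to $\mathbf{sba}_K(f)$ by Theorem 3.2. So (v) holds, with limit $\mathbf{sba}_K$.

Under (v), the limit is continuous on compact sets, and hence continuous. It is a selection by Theorem 3.2. This gives (i).

Finally, (v) implies (vi), and (vi) implies (vii) with $A_k=\Pi_{K,k+1}$. If $\mu$ has no atoms, (vii) implies (iii) by Lemma 4.4. □

**Remark 4.5.** Suppose that $\mu$ has no atoms and that the Pólya algorithm diverges for some function. By (vii), convergence for all functions cannot be recovered by passing to a fixed sequence of exponents, or by adding a least norm penalty with parameters fixed in advance.

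For subspaces, the following source of conflicts is convenient.

**Corollary 4.6.** *Let $K=G$. Let $F$ be finite, and let unit vectors $e_t$, $t\in F$, be given such that every $u\in G$ which descends at each $t\in F$ for $e_t$ vanishes near $F$. If some $v\in G$ vanishes on $F$ but not near $F$, then there is a conflict for $G$.*

**Proof.** We may assume $\|v\|<1$. Choose $e\in C(T,X)$ with $\|e\|=1$ and $e(t)=e_t$ on $F$. Then $h=(1-|v|)e$, $g=0$, $g'=v$ and $F'=F$ form a conflict with $\rho=1$. □

### 4.2. Remarks on Measures with Atoms

The hypothesis on atoms cannot be omitted from Theorem 4.2, even for a real subspace of dimension two.

**Example 4.7.** Let $T$ be the disjoint union of two convergent sequences $a_k\to a$ and $b_k\to b$, $k\ge1$, together with their limits. Let $X=\mathbb R$ and $K=G=\operatorname{span}\{w,u\}$, where the continuous functions $w$ and $u$ are given by
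$$w(a_k)=\frac1k,\quad u(a_k)=\frac1{k^2},\qquad w(b_k)=1,\quad u(b_k)=\frac1k.$$
Let $\mu$ give mass $e^{-k^3}$ to each of $a_k$ and $b_k$, mass $1$ to $b$, and no mass to $a$. Then $\Pi_{G,\infty}$ has no continuous selection, but $\Pi_{G,p}(f)$ converges for every $f$.

**Proof.** If $\alpha w+\beta u$ is nonnegative near $a$ and nonpositive near $b$, then first $\alpha=0$ and then $\beta=0$. So Corollary 4.6 applies with $F=\{a,b\}$ and $v=u$, and there is no continuous selection.

Suppose that $\Pi_{G,p}(f)$ has two distinct cluster points $g$ and $g'=g+v$. Both are strict best approximations. With $r=f-g$, Lemma 3.3 gives
$$\rho:=\max_{\operatorname{supp}v}|r|=\max_{\operatorname{supp}v}|r-v|>0.$$
By balance and (2.3), $v$ fails to descend for $r(t)$ at some boundary zero $t$ of $v$ with $|r(t)|=\rho$. The same argument for $g'$ shows that $-v$ fails to descend at such a point $t'$.

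The only possible boundary zeros are $a$ and $b$, and $v$ does not change sign near either of them. Hence $\{t,t'\}=\{a,b\}$. It follows that $v=cu$, and that $r(a)$ and $r(b)$ have opposite signs. Replacing $f$ by $-f$ and interchanging $g$ and $g'$ if necessary, we have
$$r(a)=\rho,\qquad r(b)=-\rho,\qquad c>0,\qquad r\ge-\rho+cu\ \text{ on }T.$$

Let $p\to\infty$ along a sequence for which $r_p=f-\Pi_{G,p}(f)$ tends to $r$. Put $\psi_p=u-p^{-1/2}w\in G$. Optimality gives
$$\int_T\psi_p\operatorname{sgn}(r_p)\,|r_p|^{p-1}\,d\mu=0.\tag{4.1}$$
Below, $p$ is large, and $C$ and $\gamma$ denote positive constants independent of $p$.

Choose $k_0$ such that $r<-\rho/2$ on $B=\{b\}\cup\{b_k:k\ge k_0\}$, and put $R=|r_p(b)|$. Since $w=1$ on $B$, we have $0<-r_p\le R-cu/2$ there. Consequently,
$$u|r_p|^{p-1}\le R^{p-1}u\,e^{-(p-1)cu/(2R)}\le CR^{p-1}/p\quad\text{on }B.$$
Because of the atom at $b$, the contribution of $B$ to (4.1) is at least $R^{p-1}(p^{-1/2}-C/p)\ge0$.

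On the compact set $T\setminus B$ we have $r>-\rho_1$ for some $\rho_1\in(0,\rho)$. On this set $\psi_p\ge0$, except at the points $a_k$ with $k>\sqrt p$. So its negative contributions to (4.1) have total modulus at most
$$C\rho_1^{\,p-1}+C(2\rho)^{p-1}e^{-p^{3/2}}.$$
On the other hand, fix $\rho_2\in(\rho_1,\rho)$ and a point $a_k$ with $r(a_k)>\rho_2$. This point contributes at least $\gamma\rho_2^{\,p-1}$. The integral in (4.1) is therefore positive for large $p$, a contradiction. □

## 5. The Pólya Algorithm for Special Approximating Sets

### 5.1. Splines

Let $G\subset C[a,b]$ be the space of real splines of degree $m\ge1$ with $k$ fixed simple interior knots. Nürnberger and Sommer [13] proved that $\Pi_{G,\infty}$ has a continuous selection if and only if $k\le m+1$. Theorem 4.2 turns this into the following statement. For the convergence part, see also [16, 11].

**Corollary 5.1.** *For this spline space and Lebesgue measure, the Pólya algorithm converges for every $f\in C[a,b]$ if and only if $k\le m+1$. If $k\ge m+2$, every integral method diverges for some $f$.*

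### 5.2. Polynomials in Several Variables

**Corollary 5.2.** *Let $X$ be $\mathbb R$ or $\mathbb C$, and let $T\subset X^N$, $N\ge2$, be compact with nonempty interior. Let $\mu$ have full support and no atoms. Let $K=G$ be the space of polynomials over $X$ in $N$ variables of total degree at most $m$, where $m\ge1$. Then the Pólya algorithm, and every other integral method, diverges for some $f\in C(T,X)$.*

**Proof.** Choose distinct interior points $t_0,\dots,t_{m+1}$ of $T$ which differ only in their first coordinate. The divided difference of order $m+1$ provides nonzero scalars $c_i$ with
$$\sum_ic_i\,u(t_i+x)=0\quad\text{for all }u\in G\text{ and all small }x\in X^N.$$
Put $e_i=\bar c_i/|c_i|$, so that $d(e_i,y)=\operatorname{Re}(c_iy)/|c_i|$. If $u$ descends at each $t_i$ for $e_i$, taking real parts gives
$$0\ge\epsilon\sum_i|c_i|\,|u(t_i+x)|$$
for some $\epsilon>0$ and all small $x$. Thus $u$ vanishes near all $t_i$.

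The second coordinate, minus its common value at the $t_i$, vanishes at these points but not near them. Apply Corollary 4.6 and Lemma 4.4. □

In the real case, the absence of a continuous selection in such multivariate problems is the subject of Brown's extension of Mairhuber's theorem [1]. The divergent functions obtained here are only known to be continuous. We make no assertion about analytic $f$.

### 5.3. Complex Lines

By [8], the line spanned by a real function $w$ admits a continuous selection exactly when $w$ has at most one boundary zero and does not change sign there. Conflicts give a short proof of the complex counterpart.

**Corollary 5.3.** *Let $X=\mathbb C$, $0\ne w\in C(T,\mathbb C)$ and $K=G=\mathbb Cw$. Then statements* (i)–(v) *of Theorem 4.2 hold if and only if $w$ has at most one boundary zero and, if there is one, $w/|w|$ has a limit there along $\{w\ne0\}$.*

**Proof.** Normalize $w$ so that $\|w\|=w(t_1)=1$ for some $t_1$. Let $t$ be a boundary zero and $\gamma\ne0$. Then $\gamma w$ descends at $t$ for $e$ if and only if $\operatorname{Re}(\bar e\gamma\omega)>0$ for every cluster value $\omega$ of $w/|w|$ at $t$.

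If there are two boundary zeros, with cluster values $\omega$ and $\omega'$, apply Corollary 4.6 to these points, the vectors $\omega$ and $-\omega'$, and $v=w$.

Next let one boundary zero $t$ have cluster values $\omega\ne\omega'$. If $\omega'=-\omega$, Corollary 4.6 applies with $F=\{t\}$. Otherwise choose distinct unimodular $c,c'$ with $|c-c'|<1$ whose conjugates are positive combinations of $\omega$ and $\omega'$. Put
$$h=1-|w|,\qquad g=cw,\qquad g'=c'w,\qquad F=F'=\{t,t_1\}.$$
The error $h-g$ has norm $1$, and it equals $1$ at $t$ and $-c$ at $t_1$. For $\gamma\neq0$, descent of $\gamma w$ at $t$ implies $\operatorname{Re}(\bar c\gamma)>0$, while descent at $t_1$ implies the opposite inequality. The same holds for $c'$, so these data form a conflict.

Conversely, assume the stated condition and suppose that there is a conflict, with $g'-g=cw$. By (2.3) and balance, both $F$ and $F'$ contain a boundary zero of $w$, hence the same point $t$. Let $e=h(t)$, and let $\omega$ be the limit of $w/|w|$ at $t$. Interchanging $g$ and $g'$ if necessary, we have $\operatorname{Re}(\bar ec\omega)\ge0$.

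For small $\epsilon>0$, the function $(c+\epsilon e\bar\omega)w$ descends at $t$. By (2.2) it also descends at the other points of $F$. Its support contains $t$, which contradicts balance. □

For example, let $w(z)=z$. The Pólya algorithm converges for every complex $f$ on $[0,1]$ with Lebesgue measure. It diverges for some $f$ on each closed circular sector with vertex $0$ and area measure, however small the positive opening angle is.

### 5.4. Finite Sets and Discretization

If $T$ is finite, there are no boundary zeros. In a conflict, $g'-g$ would then descend at every point of $F$ by (2.3), contrary to (b) and (d). So statements (i)–(v) of Theorem 4.2 hold. For $X=\mathbb R$, the limit $\mathbf{sba}_K$ is the classical strict best approximation by [7], and it is piecewise affine by [5, Theorem 6.9]. These mappings approximate the continuous selection on an infinite space, whenever it exists.

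**Theorem 5.4.** *Assume that $\Pi_{K,\infty}$ has a continuous selection. Let $T_k\subset T$ be finite sets such that every nonempty open set meets all but finitely many of them. For large $k$ there is a unique $s_k(f)\in K$ whose restriction to $T_k$ is the strict best approximation of $f|_{T_k}$ from $K|_{T_k}$. The mappings $s_k$ converge to $\mathbf{sba}_K$ uniformly on compact subsets of $C(T,X)$.*

**Proof.** By compactness of the unit sphere of $G$, we have $\max_{T_k}|u|\ge\|u\|/2$ for all $u\in G$ and all large $k$. So $s_k$ is well defined, and $g_k=s_k(f_k)$ is bounded whenever $f_k\to f$. As in the proof of Theorem 4.2, it suffices to show that the limit $g$ of any convergent subsequence lies in $\mathbf{Sba}_K(f)$.

If it does not, choose $u$, $O$, $V$ and $b<c$ as in the proof of Theorem 3.2 (i), with $r_k=f_k-g_k$. For large $k$, the set $S_k=\{z\in T_k:u(z)\ne0\}$ meets $V$. Hence the maximum of $|r_k|$ on $S_k$ is at least $c$. It is therefore attained only at points of $O$, and at these points $d(r_k,u)>0$.

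For small $\theta>0$, the element $g_k+\theta u$ belongs to $K$ and has a smaller maximal error on $S_k$. This contradicts Lemma 3.3, applied on $T_k$. □
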